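# Bayesian nonparametric estimation of the median: what a tie reveals about the prior

Claude

*Autonomous unpublished manuscript*

Observations $\theta+\varepsilon_i$ have errors from an unknown $F$ with median 0. Following Doss (1985a), $\theta$ and $F$ receive independent priors, with $F$ neutral to the right on each side of 0. Under Dirichlet-type priors the posterior of $\theta$ jumps when two observations coincide. We ask which priors avoid this. Under mild regularity conditions the answer is, for each prior guess at $F$, a single one-parameter family of beta-Stacy priors. The jump is described by a function $\tau$, and continuity means that $\tau$ is constant. The same function governs samples without ties. If the Lévy measures vary smoothly, and the true distribution and the prior on $\theta$ have compact support, the Bernstein–von Mises theorem for the median holds at all continuous distributions with positive density at the median if and only if $\tau$ is asymptotically constant, in the sense of slow variation. With a logistic or double exponential guess and a flat prior on $\theta$, the new posteriors are consistent at every distribution whose median is unique and is not an atom.

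*Key words and phrases.* Beta-Stacy process, Bernstein–von Mises theorem, estimation of the median, neutral to the right priors, ties.

## 1. Introduction and summary

Suppose that $X_i=\theta+\varepsilon_i$, $i=1,\dots,n$, where the errors are drawn independently from a c.d.f. $F$ with median 0, and that a symmetric distribution $\alpha_0$ is available as a guess at $F$. Doss (1985a) gave $\theta$ a prior $\nu$. Independently, he gave $F$ a Dirichlet prior with parameter $\alpha=\alpha(\infty)\alpha_0$, conditioned to put mass $\frac12$ on each side of the origin. He found that

$$\nu(d\theta\mid X)\propto M(X,\theta)\prod\nolimits^{*}\alpha_0'(X_i-\theta)\,\nu(d\theta).\tag{1.1}$$

Here $1/M=\Gamma(\frac12\alpha(\infty)+k)\,\Gamma(\frac12\alpha(\infty)+n-k)$, $k$ is the number of observations below $\theta$, and the star restricts the product to distinct observations.

The star has an awkward consequence. Two observations that differ in the tenth decimal place both enter the product, but after rounding one of them is dropped. The posterior is therefore discontinuous in the data. As Doss noted, the star survives even when $\alpha(\infty)\to\infty$. He also computed the posterior for a much wider class of priors, those "of the neutral to the right type." We ask whether some prior in this class is free of the defect, and what else such a prior would do.

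The effect of a single tie is to multiply the posterior density by a factor $\tau_r(t)$. Here $t$ is the distance from the tie to $\theta$, and $r$ is the number of observations lying beyond the tie. For (1.1), $\tau_r(t)=1/\alpha'(t)$. The main results are two statements about $\tau$.

Theorem 1 assumes differentiable Laplace exponents and positive hazards. It says that the posterior is continuous in the data for every $n$ exactly when $\tau$ is constant. For a given bounded density $\alpha_0'$ this leaves one family of priors, $\mathscr B(\alpha_0,c)$, $0<c\le\infty$. It contains no Dirichlet prior. For finite $c$ the posterior keeps Doss's factor $M$, and the starred product is replaced by a version of the parametric likelihood in which each observation is discounted according to its rank.

Theorem 2 concerns samples that have no ties. Call a prior *calibrated* if the Bernstein–von Mises theorem holds at every compactly supported continuous distribution with positive density at its median, for every $\nu$ with a continuous, compactly supported density that is positive there. Under a smoothness assumption on the Lévy measures, a prior is calibrated if and only if $\tau_r(t)\sim\ell(r)$ as $r\to\infty$, with $\ell$ slowly varying and free of $t$. Among smooth beta-Stacy priors, continuity, calibration and a corresponding form of consistency turn out to be one and the same property. Theorem 3 removes the compactness restrictions for $\mathscr B(\alpha_0,c)$, under tail conditions.

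Doss (1985b) showed that the Bayes estimate based on (1.1) can be inconsistent. Diaconis and Freedman (1986) did the same for symmetrized Dirichlet priors, and Hjort (1986) extended (1.1) to several fixed quantiles. Positive results for location models have been obtained with priors on symmetric densities; see Ghosal, Ghosh and Ramamoorthi (1999) and Chae, Kim and Kleijn (2019). Hjort and Petrone (2007) proved a Bernstein–von Mises theorem for quantiles of a Dirichlet process, where the quantile has no prior of its own. Bornn, Shephard and Solgi (2016) give it one when the support is finite. Kim and Lee (2004) gave sufficient conditions for the Bernstein–von Mises theorem under neutral to the right priors when there is no location parameter. Their conclusion neither implies calibration nor follows from it (Section 5). We know of no earlier necessary and sufficient condition in Doss's model.

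The closest precedent for Theorem 1 is due to Dempsey and McCullagh (2014). They showed that among time-homogeneous neutral to the right processes, only the "harmonic" processes and their i.i.d. limit have continuous *predictive* distributions. The idea of characterizing a prior by continuity at ties is theirs, and our family reduces to theirs when $\alpha_0$ is double exponential. The two requirements differ, however: Dirichlet priors have continuous predictive distributions.

Section 2 describes the priors. Section 3 treats continuity and Section 4 large samples. Section 5 contains remarks and examples, and Section 6 deals with other quantiles.

## 2. Preliminaries

### 2.1. The basic setup

Let $Y_1,Y_2$ be independent copies of a nondecreasing process with independent increments, with $Y_j(0)=0$ and $Y_j(\infty)=\infty$. Then $F_j=1-e^{-Y_j}$ is neutral to the right (Doksum, 1974). Put

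$$F(t)=\tfrac12F_1(t)+\tfrac12\bigl(1-F_2(-t^-)\bigr),\qquad \alpha_0=EF.$$

The parameter $\theta$ is independent of $F$, and its prior $\nu$ has a density. Write $\psi_t(r)=-\log Ee^{-rY_1(t)}$. The following condition is in force throughout. It is Doss's differentiability assumption together with positivity.

**ASSUMPTION A.** For $r=0,1,2,\dots$, the function $\psi_t(r)$ is continuously differentiable in $t\in[0,\infty)$, and

$$w_r(t)=\frac{\partial}{\partial t}\bigl[\psi_t(r+1)-\psi_t(r)\bigr]>0.$$

Thus $w_r(t)$ is the hazard at $t$ of a new draw from $F_1$, given that $r$ earlier draws exceed $t$. Define

$$g_r(t)=w_r(t)\exp\Bigl(-\int_0^tw_r\Bigr),\qquad \tau_r(t)=\frac1{w_{r+1}(t)}-\frac1{w_r(t)}.\tag{2.1}$$

Then $g_0=2\alpha_0'$ on $[0,\infty)$, and $h=w_0$ is the hazard rate of $|\varepsilon|$ under $\alpha_0$.

### 2.2. The prior $\mathscr B(\alpha_0,c)$

Let $a,b$ be positive continuous functions with $\int_0^\infty a/b=\infty$. A *beta-Stacy* prior (Hjort, 1990; Walker and Muliere, 1997) is obtained when $Y_1$ has no drift and has Lévy measure

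$$a(t)\,e^{-b(t)s}(1-e^{-s})^{-1}\,ds\,dt.$$

For this prior

$$w_r(t)=\frac{a(t)}{b(t)+r},\qquad \tau_r(t)=\frac1{a(t)}.\tag{2.2}$$

The Dirichlet-type prior is the case $a=\alpha'$, $b(t)=\alpha(t,\infty)$.

Given $\alpha_0$ and $0<c<\infty$, let $\mathscr B(\alpha_0,c)$ be the beta-Stacy prior with

$$a\equiv c,\qquad b=c/h,\qquad\text{so that}\quad w_r=\frac{h}{1+rh/c}.\tag{2.3}$$

Under this prior $EF=\alpha_0$, and $F$ is almost surely discrete. It is not of Dirichlet type, since $a$ is not integrable. Let $\mathscr B(\alpha_0,\infty)$ be the point mass at $\alpha_0$.

## 3. The posterior distribution of $\theta$

**NOTATION.**

N1. $x_{(1)}\le\dots\le x_{(n)}$ are the ordered data, with repetitions. $F_n$ is their empirical c.d.f., and $k=nF_n(\theta)$.

N2. $t_i=|x_{(i)}-\theta|$. The *rank* $r_i$ is $i-1$ for $i\le k$ and $n-i$ for $i>k$. Ranks are thus counted inward from the two extremes, and each rank occurs at most twice.

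N3. $L(x,\theta)=\prod_{i=1}^ng_{r_i}(t_i)$.

N4. $\lambda_{r,d}=\sum_{l=0}^{d-1}(-1)^l\binom{d-1}{l}w_{r+l}$. Consider a data value of multiplicity $d$, at distance $t$ from $\theta$, with $r$ observations strictly beyond it on the same side of $\theta$. Its *tie factor* is $\lambda_{r,d}(t)/\prod_{l=0}^{d-1}w_{r+l}(t)$. The product of the tie factors over the distinct values is $T(x,\theta)$.

The tie factor is 1 when $d=1$ and $\tau_r(t)$ when $d=2$. A *stratum* is the set of $x\in\mathbb R^n$ with a given pattern of equalities among the coordinates.

**LEMMA 1.** *Given $\theta$, the law of $X$ on each stratum has density $2^{-n}L(x,\theta)T(x,\theta)$ with respect to Lebesgue measure on the distinct values. Hence*

$$\nu(d\theta\mid x)\propto L(x,\theta)\,T(x,\theta)\,\nu(d\theta).\tag{3.1}$$

Formula (3.1) is a rearrangement of Theorem 2 of Doss (1985a). We give a proof because we also need the law of $X$.

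**PROOF.** The two sides of $\theta$ are independent, so it suffices to treat a sample from $F_1$. Split it into $N$ blocks of sizes $d_j$, and put $e_j=d_1+\dots+d_{j-1}$. Let $I_j=(y_j,y_j+\eta_j]$ be disjoint intervals, numbered from right to left, and let $Z_j$ be the increment of $Y_1$ over $I_j$. The probability that block $j$ falls in $I_j$ for every $j$ is

$$E\prod_j\bigl[e^{-Y_1(y_j)}(1-e^{-Z_j})\bigr]^{d_j}.\tag{3.2}$$

This is at most $\prod_jE(1-e^{-Z_j})\le\prod_j\int_{I_j}h$. So on each stratum the law has a density that is bounded on bounded sets.

Now let $\eta_j=\eta\downarrow0$. Binomial expansion gives

$$Ee^{-e_jZ_j}(1-e^{-Z_j})^{d_j}=\eta\,\lambda_{e_j,d_j}(y_j)+o(\eta).$$

By independence of the increments, (3.2) is

$$\eta^N\prod_j\lambda_{e_j,d_j}(y_j)\exp\Bigl(-\sum_{l=0}^{d_j-1}\int_0^{y_j}w_{e_j+l}\Bigr)+o(\eta^N).$$

Strata in which some block is split contribute $O(\eta^{N+1})$, by the bound just proved. Lebesgue's differentiation theorem now identifies the density. □

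In particular $\tau_r\ge0$. For a beta-Stacy prior, $\lambda_{r,d}=a\,(d-1)!/\prod_{l<d}(b+r+l)$, and the tie factor is $(d-1)!\,a^{1-d}$. Suppose that $b$ is continuously differentiable, and put $b_0=b(0)$. Then

$$g_r(t)=\frac{a(t)}{b_0+r}\exp\Bigl(-\int_0^t\frac{a+b'}{b+r}\Bigr),$$

and (3.1) becomes

$$\nu(d\theta\mid x)\propto M(x,\theta)\,e^{-R(\theta)}\prod\nolimits^*a(|x_i-\theta|)\,\nu(d\theta),\qquad R(\theta)=\sum_{i=1}^n\int_0^{t_i}\frac{a+b'}{b+r_i},\tag{3.3}$$

where $M$ is as in (1.1) with $\alpha(\infty)=2b_0$. In the Dirichlet case $R=0$, and (1.1) is recovered. For $\mathscr B(\alpha_0,c)$ it is the starred product that drops out.

**THEOREM 1.** *Assume A, let $\alpha_0'$ be bounded, and let $\nu$ be a probability measure with a positive density. The following are equivalent.*

(i) *For every $n$ there is a regular conditional distribution $x\mapsto\nu_x$ of $\theta$ given $X$ that is weakly continuous on $\mathbb R^n$.*

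(ii) *$\tau_r(t)$ depends on neither $r$ nor $t$.*

(iii) *The prior is $\mathscr B(\alpha_0,c)$ for some $c\in(0,\infty]$.*

*In that case $\nu_x(d\theta)\propto L(x,\theta)\nu(d\theta)$, and $\nu_x$ is continuous in total variation.*

**PROOF.** Assume (i). Fix $r,r'\ge0$, and take $n=r+r'+2$. For continuous $\phi$ of compact support, put

$$\Lambda_x(\phi)=\int\phi(\theta)L(x,\theta)\,\nu(d\theta).$$

The function $L$ is bounded on bounded sets, and it is continuous in $x$ unless $\theta$ is a coordinate of $x$. So $\Lambda_x(\phi)$ is continuous in $x$.

On the stratum without ties, $T=1$ and $X$ has a positive density. Therefore, for any two such functions $\phi,\chi$,

$$\nu_x(\phi)\Lambda_x(\chi)=\nu_x(\chi)\Lambda_x(\phi)$$

for Lebesgue almost every $x$. By continuity this holds for every $x$. Hence $\nu_x\propto L(x,\cdot)\nu$ for every $x$, tied or not.

Now consider the points

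$$x_1<\dots<x_r<x_{r+1}=x_{r+2}=y<x_{r+3}<\dots<x_n.$$

For these,

$$T(x,\theta)=\begin{cases}\tau_r(\theta-y),&\theta>y,\\ \tau_{r'}(y-\theta),&\theta<y.\end{cases}\tag{3.4}$$

Unless $\tau_r$ and $\tau_{r'}$ both vanish identically, Lemma 1 shows that these points have positive probability. So at one of them $\nu_x\propto L(x,\cdot)T(x,\cdot)\nu$ as well, and (3.4) is almost everywhere constant in $\theta$. In either case the continuous functions $\tau_r$ and $\tau_{r'}$ equal the same constant. This proves (ii).

Assume (ii), and call the constant $1/c$. Then $1/w_r=1/h+r/c$, as in (2.3). The functions $w_r$ determine all moments of the bounded variables $e^{-(Y_1(t)-Y_1(s))}$, and hence the law of $Y_1$. This proves (iii).

Assume (iii). If $c<\infty$, then $T$ does not depend on $\theta$. If $c=\infty$, ties have probability 0. So normalizing $L(x,\cdot)\nu$ gives a regular conditional distribution. Moreover $L$ is bounded, because $g_0$ is bounded and, for $r\ge1$, either $g_r\le c/r$ with $c<\infty$, or $g_r=g_0$. Dominated convergence gives continuity in total variation. □

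## 4. The posterior distribution in large samples

Now let $X_1,X_2,\dots$ be i.i.d. from a fixed distribution $G$. The posterior is always the version (3.1), and $\hat\theta_n$ is its mean. Let $\hat m$ be a sample median. The letter $C$ denotes constants not depending on $n$.

Call $G$ *regular* if $G(m)=\frac12$ and $G'(m)=f>0$ for some $m$. We say that *BvM holds* at a regular $G$ if, in probability,

$$\Bigl\|\nu(\cdot\mid X)-N\Bigl(\hat m,\frac1{4f^2n}\Bigr)\Bigr\|_{TV}\to0.$$

Equal-tailed credible intervals then have asymptotically correct coverage. The prior on $F$ is *calibrated* if BvM holds whenever $G$ is regular, continuous and compactly supported, and $\nu$ has a continuous, compactly supported density that is positive at $m$.

### 4.1. A criterion for calibration

The next assumption says that the Lévy measures at different $t$ have smooth densities with respect to one another. Dots denote derivatives in $t$.

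**ASSUMPTION B.** There is a finite measure $\mu$ on $[0,\infty)$ such that

$$w_r(t)=\int e^{-rs+q(t,s)}\mu(ds),\qquad q(0,s)=0.$$

The functions $h$ and $q(\cdot,s)$, $s\ge0$, are twice continuously differentiable. For each $t_0$ there is a $K$ such that $q,\dot q,\ddot q$ are $K$-Lipschitz in $s$ for $t\le t_0$.

For example, let $Y_1$ have no drift and Lévy measure $a(t)e^{-b(t)s}\rho(ds)\,dt$. Suppose that $a,b$ are positive and $C^2$, and that $\rho$ is any nonnull measure with $\int(1-e^{-s})e^{-ys}\rho(ds)<\infty$ for all $y>0$. Then B holds, with

$$\mu(ds)=a(0)e^{-b_0s}(1-e^{-s})\rho(ds),\qquad q(t,s)=\log\frac{a(t)}{a(0)}-(b(t)-b_0)s.\tag{4.1}$$

This covers the smooth Dirichlet, beta-Stacy, gamma and generalized gamma priors.

**THEOREM 2.** *Under A and B the following are equivalent.*

(i) *The prior is calibrated.*

(ii) *There is a slowly varying function $\ell>0$ such that $\tau_r(t)/\ell(r)\to1$ as $r\to\infty$, for every $t\ge0$.*

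(iii) *$q(t,0)=0$ for all $t$, and $\mu[0,s]$ is regularly varying with index 1 as $s\downarrow0$.*

The proof separates the jumps of $L(X,\cdot)$ from its continuous variation. Put

$$w(y)=\int e^{-ys}\mu(ds),\qquad \kappa=-w'/w,\qquad u_r=(\log g_r)'.$$

Then $g_r(0)=w(r)$, and $\kappa$ is nonnegative and nonincreasing. For a beta-Stacy prior $w(y)=a(0)/(b_0+y)$, whether or not B holds. We have

$$L(X,\theta)\propto\exp\{J_n(nF_n(\theta))+A_n(\theta)\},\tag{4.2}$$

where

$$J_n(k)=\sum_{r<k}\log w(r)+\sum_{r<n-k}\log w(r)-\text{const},\qquad A_n(\theta)=\sum_i\int_0^{t_i}u_{r_i}.$$

The constant is chosen so that $J_n(\lceil n/2\rceil)=0$. The function $A_n$ is continuous, because $r_i$ changes only when $t_i=0$. Between observations,

$$A_n'(\theta)=\sum_i\operatorname{sgn}(\theta-X_{(i)})\,u_{r_i}(t_i).\tag{4.3}$$

Put $k_n(z)=nF_n(\hat m+z/\sqrt n)$. If $G$ is regular, then, uniformly for bounded $z$,

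$$\sqrt n(\hat m-m)=O_p(1),\qquad k_n(z)=n/2+\sqrt n\,(fz+o_p(1)).\tag{4.4}$$

Indeed, $\sqrt n(F_n(m)-\frac12)$ is tight. Also $\sqrt n\,(F_n(m+y/\sqrt n)-F_n(m))\to fy$ in probability by Chebyshev's inequality, and monotonicity makes this uniform for bounded $y$.

**LEMMA 2.** *$J_n$ is symmetric about $n/2$. For $n/2\le k_1\le k_2\le n$ and $D=(k_2-n/2)^2-(k_1-n/2)^2$,*

$$\kappa(k_2)D\le J_n(k_1)-J_n(k_2)\le\kappa(n-k_2)D.\tag{4.5}$$

*In particular $J_n\le0$. If $y\kappa(y)\to1$ as $y\to\infty$, then for large $n$, writing $v=(k-n/2)^2/n$,*

(a) *$J_n(k)\le1-v/2$ for all $k$;*

(b) *$J_n(k)\ge-5v$ for $|k-n/2|\le n/4$;*

(c) *$J_n(k)=-2v+o(1)$ uniformly for bounded $v$.*

**PROOF.** For $k_1\le j<k_2$ we have $J_n(j)-J_n(j+1)=\int_{n-j-1}^j\kappa$. The intervals of integration lie in $[n-k_2,k_2]$, and their lengths add up to $D$. This gives (4.5). The rest follows on taking $k_1=\lceil n/2\rceil$. □

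**LEMMA 3.** *Suppose that $y\kappa(y)\to1$ and that the posterior is proportional to $L(X,\cdot)\nu$. Let $G$ have a unique median $m$, with $G\{m\}=0$, and let the density of $\nu$ be continuous and positive at $m$. Suppose that almost surely*

(C1) *$\int(1+|\theta|)\,e^{A_n(\theta)-A_n(m)}\nu(d\theta)\le e^{o(n)}$;*

(C2) *the Lipschitz constant of $A_n$ on $[m-1,m+1]$ is $o(\sqrt n)$.*

*Then for each $\delta>0$, almost surely, $\int_{|\theta-m|>\delta}(1+|\theta|)\,\nu(d\theta\mid X)\to0$ exponentially fast. If $G$ is regular, then BvM holds and $\sqrt n(\hat\theta_n-\hat m)\to0$ in probability.*

**PROOF.** Let $\eta=\min\{G(m+\delta)-\frac12,\ \frac12-G(m-\delta)\}>0$. By Lemma 2 and the Glivenko–Cantelli theorem, eventually $J_n(nF_n(\theta))\le-n\eta^2/3$ for $|\theta-m|>\delta$. Likewise $J_n(nF_n(\theta))\ge-n\eta^2/4$ on a fixed small neighborhood of $m$, where $|A_n-A_n(m)|=o(\sqrt n)$ by (C2). With (C1), the integral in question is at most $\exp(-n\eta^2/12+o(n))$.

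Let $G$ be regular, and write $\theta=\hat m+z/\sqrt n$. The posterior density of $z$ is proportional to

$$p_n(z)=\exp\{J_n(k_n(z))+A_n(\theta)-A_n(\hat m)\}\,\nu'(\theta)/\nu'(m).$$

By (4.4), Lemma 2(c) and (C2), $p_n(z)\to e^{-2f^2z^2}$ in probability, uniformly for bounded $z$.

Choose $\delta<1$ so that $|G(\theta)-\frac12|\ge f|\theta-m|/2$ and $\nu'(\theta)\le2\nu'(m)$ for $|\theta-m|\le\delta$. Since $\sqrt n\sup|F_n-G|=O_p(1)$, Lemma 2(a) and (C2) show that on this range, with probability tending to 1,

$$p_n(z)\le2\exp\Bigl\{1+|z|-\tfrac12\bigl(f|z|/2-O_p(1)\bigr)_+^2\Bigr\},$$

where the $O_p(1)$ term does not depend on $z$. So the restriction of $p_n$ to this range converges in probability in $L^1((1+|z|)\,dz)$. The remaining range is exponentially negligible by the first part. □

**LEMMA 4.** *Assume A and B, and let $\sigma$ be the smallest point of the support of $\mu$. Each $u_r$ is continuously differentiable, and locally uniformly $u_r\to u$ and $u_r'\to u'$, where*

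$$u(t)=\dot q(t,\sigma)-\lim_rw_r(t).$$

*For $t\le t_0$ and $r>K$,*

$$|w_r'(t)/w_r(t)-\dot q(t,0)|\le K\kappa(r-K).\tag{4.6}$$

**PROOF.** For $r=0$ smoothness is assumed. For $r\ge1$, let $S$ have law proportional to $e^{-rs+q(t,s)}\mu(ds)$. For $t'$ near $t$ we have $q(t',s)\le q(t,s)+C+s/2$, while $|\dot q|$ and $|\ddot q|$ are at most $C+Ks$. So we may differentiate under the integral sign:

$$w_r'/w_r=E\dot q(t,S),\qquad (w_r'/w_r)'=E\ddot q(t,S)+\operatorname{Var}\dot q(t,S).$$

Since $q(t,s)-Ks$ is nonincreasing in $s$, the variable $S$ is stochastically smaller than one with law proportional to $e^{-(r-K)s}\mu(ds)$. That law has mean $\kappa(r-K)$, which gives (4.6).

It also converges to the point mass at $\sigma$, together with its moments. Hence $E(S-\sigma)^2\to0$ uniformly for $t\le t_0$. The two displayed expressions therefore converge uniformly, to $\dot q(t,\sigma)$ and $\ddot q(t,\sigma)$. Since $w_r(0)$ converges, $w_r$ and $w_r'$ converge uniformly too. Finally, $u_r=w_r'/w_r-w_r$. □

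**PROOF OF THEOREM 2.** We use Karamata's Tauberian theorem and the monotone density theorem (Bingham, Goldie and Teugels, 1987, Section 1.7). They show that the following are equivalent: $\mu[0,s]$ is regularly varying at 0 with index 1; $w$ is regularly varying at $\infty$ with index $-1$; and $y\kappa(y)\to1$.

Also $|q(t,s)-q(t,0)|\le Ks$ for $t\le t_0$, so for $r>K$,

$$w(r+K)\le e^{-q(t,0)}w_r(t)\le w(r-K).\tag{4.7}$$

The same inequalities hold with $w_r(t)-w_{r+1}(t)$ in place of $w_r(t)$ and $w(y)-w(y+1)$ in place of $w(y)$.

*(iii) implies (ii).* These inequalities give $w_r(t)\sim w(r)$ and $w_r(t)-w_{r+1}(t)\sim w(r)/r$. Hence $\tau_r(t)\sim1/(rw(r))$, which is slowly varying.

*(ii) implies (iii).* Summing over $r$ gives $1/w_r(t)\sim r\ell(r)$ for every $t$. The case $t=0$ shows that the monotone function $w$ is regularly varying with index $-1$. Then (4.7) gives $w_r(t)\sim e^{q(t,0)}w_r(0)$, so $q(t,0)=0$.

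*(iii) implies (i).* There are no ties, and all relevant $t_i$ are bounded by some $t_0$. By (4.6) and (4.7), $\sup_{t\le t_0}|u_r(t)|=O(r^{-3/4})$. By (4.3), $A_n$ has Lipschitz constant $O(n^{1/4})$ on bounded sets. Lemma 3 applies.

*(i) implies (iii).* We proceed in two steps. Write $j_n(z)=J_n(k_n(z))$.

*Step 1: $u$ is constant.* If not, there are compact intervals $I_1,I_2\subset(0,\infty)$ over which $u$ has averages $\bar u_1>\bar u_2$. Take $\delta>0$ below both intervals. Let $G$ be the mixture of the uniform distributions on $[-\delta,\delta]$, $-I_1$ and $I_2$, with weights $\frac12,\frac14,\frac14$.

Each rank occurs at most twice, so replacing $u_{r_i}$ by $u$ in (4.3) changes the sum by $o(n)$. By the law of large numbers,

$$A_n'(\theta)/n\to\beta=(\bar u_1-\bar u_2)/4>0,$$

uniformly on shrinking neighborhoods of $m=0$.

Let $z\in[0,1]$ and $z'\in[-3,-2]$. By (4.4) and Lemma 2, with probability tending to 1 we have $j_n(z)\ge j_n(z')$ for all such pairs. In addition, $A_n$ is larger at the point corresponding to $z$ by at least $\beta\sqrt n$. So the posterior probability of $\{-3\le\sqrt n(\theta-\hat m)\le-2\}$ tends to 0. This contradicts BvM.

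*Step 2: $u=0$ and $y\kappa(y)\to1$.* Fix any $f>0$, and let $G$ be uniform on $[-1/(2f),1/(2f)]$. Between observations, $A_n''=\sum_iu_{r_i}'(t_i)$. This is $o(n)$ uniformly on bounded sets, because $u_r'\to0$. At $X_{(i)}$ the derivative $A_n'$ jumps by $u_{i-1}(0)+u_{n-i}(0)$, which tends to $2u$ when $i/n\to\frac12$. Integrating twice and using (4.4), we obtain, uniformly for bounded $z$,

$$A_n(\hat m+z/\sqrt n)-A_n(\hat m)=\beta_nz+ufz^2+o_p(1),\tag{4.8}$$

where $\beta_n=A_n'(\hat m+)/\sqrt n$.

By BvM, the posterior density of $z$ converges to the normal density in $L^1$ of the product of the sampling distribution and Lebesgue measure. So every subsequence has a further subsequence, and a sample sequence, along which two things happen. The $o_p(1)$ terms in (4.4) and (4.8) tend to 0, and the posterior density converges for all $z$ in a set $\mathscr Z$ of full Lebesgue measure. Work along these, and put $\gamma=2f^2+uf$. For $z_1,z_2\in\mathscr Z$,

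$$j_n(z_1)-j_n(z_2)+\beta_n(z_1-z_2)\to\gamma(z_2^2-z_1^2).\tag{4.9}$$

If $0<z_1<-z_2$, then eventually $j_n(z_1)\ge j_n(z_2)$. So (4.9) gives $\limsup\beta_n\le\gamma(-z_2-z_1)$. Letting $-z_2\downarrow z_1$ gives $\limsup\beta_n\le0$. The reflected argument gives $\liminf\beta_n\ge0$. Thus $\beta_n\to0$.

Next take $0<z_1<z_2$, and apply (4.5) with $k_i=k_n(z_i)$. Here $D\sim nf^2(z_2^2-z_1^2)$ and $k_2\sim n/2$. So (4.9) shows that for every $\epsilon\in(0,1)$,

$$\limsup n\kappa\bigl((1+\epsilon)n/2\bigr)\le\gamma/f^2\le\liminf n\kappa\bigl((1-\epsilon)n/2\bigr).$$

These inequalities do not involve the sample, and the initial subsequence was arbitrary. They therefore hold along the full sequence. Since $\kappa$ is monotone,

$$y\kappa(y)\to\frac{\gamma}{2f^2}=1+\frac u{2f}.$$

The left side does not depend on $f$. Hence $u=0$ and $y\kappa(y)\to1$.

Finally, $\kappa\ge\sigma$ forces $\sigma=0$, and (4.7) gives $w_r(t)\to0$. By Lemma 4, $\dot q(t,0)=u=0$. As $q(0,0)=0$, (iii) follows. □

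**COROLLARY.** *For a beta-Stacy prior with $a,b\in C^2$ and $\alpha_0'$ bounded, the following are equivalent.*

(i) *The posterior is continuous in the data, in the sense of Theorem 1.*

(ii) *The prior is calibrated.*

(iii) *The posterior converges weakly to the point mass at $m$, almost surely, for every compactly supported $G$ whose median $m$ is unique and is not an atom, and every $\nu$ with a continuous, compactly supported density positive at $m$.*

(iv) *$a$ is constant.*

**PROOF.** Since $\tau_r=1/a$, Theorems 1 and 2 show that (i), (ii) and (iv) are equivalent. For compactly supported data, $R$ in (3.3) has Lipschitz constant $O(\log n)$ on bounded sets. Under (iv) we have $A_n=-R$, and $T$ is free of $\theta$. So Lemma 3 gives (iii).

If $a$ is not constant, choose a compact interval $I\subset(0,\infty)$ at whose endpoints $a$ takes different values, and choose $0<\delta<\min(1,\min I)$. Let $G$ put mass $\frac12$ uniformly on $[-\delta,\delta]$, mass $\frac14$ uniformly on $I$, and mass $\frac14$ at $-1$. Let $G_c$ be its continuous part. The atom enters the starred product only once. So almost surely, and locally uniformly in $\theta$,

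$$\frac1n\log\prod\nolimits^*a(|X_i-\theta|)\to Q(\theta)=\int\log a(|x-\theta|)\,G_c(dx).$$

The choice of $I$ makes $Q'(0)\ne0$. Hence there are points $\theta_1$ arbitrarily near 0 with

$$Q(\theta_1)-5\bigl(G(\theta_1)-\tfrac12\bigr)^2>Q(0).$$

By (3.3), Lemma 2(b) and $J_n\le0$, a small neighborhood of $m=0$ has exponentially less posterior mass than a small neighborhood of $\theta_1$. So (iii) fails. □

### 4.2. Unbounded supports

For $\mathscr B(\alpha_0,c)$ the compactness restrictions can be lifted. Put $H(t)=\int_0^th$ and $\bar h(t)=\max_{s\le t}h(s)$.

**THEOREM 3.** *Let the prior be $\mathscr B(\alpha_0,c)$ with $c<\infty$. Suppose that $\alpha_0'$ is bounded and that $1/h$ has a bounded continuous derivative. Let $G$ have a unique median $m$, with $G\{m\}=0$. Assume one of the following:*

(a) *$h$ is bounded away from 0 and $\infty$;*

(b) *$\int\bigl[H(|x|+y)+\bar h(|x|+y)^2\bigr]G(dx)<\infty$ for every $y>0$.*

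*Let $\nu$ be a probability measure with finite mean, whose density is continuous and positive at $m$. If $\alpha_0$ has a finite mean, $\nu$ may instead be Lebesgue measure.*

*Then almost surely $\hat\theta_n\to m$, and the posterior mass outside any neighborhood of $m$ decays exponentially. If $G$ is regular, then BvM holds and $\sqrt n(\hat\theta_n-\hat m)\to0$ in probability.*

Case (a) covers logistic and double exponential $\alpha_0$, and puts no condition on the tails of $G$. Case (b) requires a finite variance when $\alpha_0$ is normal. It requires $E\log(1+|X_1|)<\infty$ when $\alpha_0$ is a Student or Cauchy distribution.

**PROOF.** We verify (C1) and (C2), with $A_n=-R$. By (2.3), $u_r=-(1+(1/h)')\,w_r$. Hence

$$|u_r|\le Cw_r\le C\min(h,c/r).\tag{4.10}$$

On $[m-1,m+1]$ this gives

$$|R'|\le C\,\bar h\bigl(\max_i|X_i|+|m|+1\bigr)+O(\log n).$$

The first term is bounded in case (a). In case (b) it is $o(\sqrt n)$ almost surely, being a constant times the maximum of $n$ i.i.d. square integrable variables. This is (C2).

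To prove (C1), write $W_r(t)=\int_0^tw_r$.

*Case (a).* Write $R=U+V$, where

$$U=\sum_i\log\frac{b(t_i)+r_i}{b_0+r_i},\qquad V=\sum_iW_{r_i}(t_i).$$

Since $b$ lies between two positive constants, we have, uniformly in $n$, $\theta$ and the data,

$$|U|\le C\log(n+1),\qquad V'(\theta)=c\log\frac{k+1}{n-k+1}+O(1).$$

Choose $y>|m|$ with $G(-y)$ and $1-G(y)$ sufficiently small. Then almost surely, for all large $n$, $V'\ge1$ on $(y,\infty)$ and $V'\le-1$ on $(-\infty,-y)$. Everywhere, $|V'|\le C\log(n+1)$. Hence

$$R(\theta)-R(m)\ge|\theta|-C\log(n+1)\quad\text{for all }\theta,$$

and (C1) follows.

*Case (b).* We have $e^{-R}=\prod_ig_{r_i}(t_i)/g_{r_i}(0)$. For $r\ge1$, $g_r(t)/g_r(0)\le1+b_0/r$. Rank 0 occurs once or twice, and only at $X_{(1)}$ or $X_{(n)}$. Therefore

$$e^{-R(\theta)}\le Cn^{2b_0}\bigl[\alpha_0'(X_{(1)}-\theta)+\alpha_0'(X_{(n)}-\theta)\bigr].$$

For either kind of $\nu$, this gives

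$$\int(1+|\theta|)\,e^{-R}\,d\nu\le Cn^{2b_0}\bigl(1+\max_i|X_i|\bigr).$$

Since $1/h(t)\le C(1+t)$, we have $H(t)\ge C^{-1}\log(1+t)$. So (b) implies $E\log(1+|X_1|)<\infty$, and the last bound is $e^{o(n)}$ almost surely.

It remains to show that $R(m)\le o(n)$. The functions $W_r$ decrease to 0 as $r\to\infty$, and $W_0=H$. By (4.10), for any $N$,

$$R(m)\le C\Bigl[2N\max_iH(|X_i-m|)+\sum_iW_N(|X_i-m|)\Bigr].$$

By (b) and the strong law, $\limsup R(m)/n\le C\,EW_N(|X_1-m|)$ almost surely. The right side tends to 0 as $N\to\infty$, by dominated convergence. □

## 5. Some remarks about the posterior distribution of $\theta$

Under $\mathscr B(\alpha_0,c)$, with $\alpha_0'$ smooth, the posterior is proportional to $M(X,\theta)e^{-R(\theta)}\nu(d\theta)$. The constant $c/\alpha_0'(0)$ plays the part of $\alpha(\infty)$ in $M$. Let $\varphi=-(\log\alpha_0')'$ be the score of the prior guess. Then

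$$R(\theta)=\sum_{i=1}^n\int_0^{t_i}\frac{\varphi(s)}{1+r_ih(s)/c}\,ds.$$

For $\alpha_0'(x)=\frac12e^{-|x|}$ this reads

$$\nu(d\theta\mid X)\propto M(X,\theta)\exp\Bigl(-\sum_i\frac c{c+r_i}\,|X_{(i)}-\theta|\Bigr)\nu(d\theta).$$

As $c\to\infty$ with the data fixed, $L$ tends to $2^n\prod_{i=1}^n\alpha_0'(X_i-\theta)$, the product being over all observations. The parametric likelihood is thus recovered without a star.

As $n\to\infty$ with $c$ fixed, the weights $c/(c+r_i)$ add up to only $O(\log n)$, and $M$ takes over. When $b_0=1$, $M$ is proportional to $\binom nk$, the substitution likelihood of Jeffreys (1961). That function is not a true likelihood (Monahan and Boos, 1992; see also Lavine, 1995). Theorem 3 shows that the inferences it gives are nevertheless, in large samples, those of a fixed proper prior on $F$.

The condition $G\{m\}=0$ cannot be dropped. Let $G$ be uniform on $\{-1,0,1\}$, with $\alpha_0$ as above and $\nu$ flat. On each of $(-1,0)$ and $(0,1)$ the factor $M$ is constant, and the posterior density is asymptotically proportional to $2^{-c|\theta|}$. So the posterior does not concentrate at 0.

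For the priors in (4.1), Theorem 2 says that calibration holds exactly when $a$ is constant and $\int_0^sy\,\rho(dy)$ is regularly varying at 0 with index 1. The function $b$ is irrelevant. In words, the small jumps of $Y_1$ must occur at a stationary rate, and their sizes must be distributed roughly like those of a gamma process. A gamma process with stationary increments is calibrated, although its posterior is discontinuous. A generalized gamma process of positive index is never calibrated.

These conditions differ from the ones needed when there is no location parameter. Dirichlet priors satisfy the Bernstein–von Mises theorem of Kim and Lee (2004), but no smooth Dirichlet-type prior is calibrated. In the other direction, Kim and Lee show that their theorem fails when the cumulative hazard has Lévy measure $x^{-1}(1+x^\xi)\,dx\,dt$ with $0<\xi\le\frac12$. For that prior $q\equiv0$ and

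$$w_r=\int_0^1(1-x)^r(1+x^\xi)\,dx\sim1/r,$$

so it is calibrated.

## 6. Estimation of quantiles

Fix $p\in(0,1)$ and let

$$F(t)=(1-p)F_1(t)+p\bigl(1-F_2(-t^-)\bigr).$$

Here $F_1$ and $F_2$ are independent and each satisfies A, but their laws may differ. Let $h_1,h_2$ be the corresponding prior hazards. Suppose that $\alpha_0=EF$ has a bounded density, continuous at 0.

**THEOREM 4.** (i) *Let $\nu$ be as in Theorem 1. The posterior has a weakly continuous version for every $n$ if and only if each $F_j$ is given by (2.3), with $h=h_j$ and with the same $c\in(0,\infty]$.*

(ii) *Take such a prior with $c<\infty$. Suppose that $h_1,h_2$ are bounded away from 0 and $\infty$ and have bounded continuous derivatives. Let $G$ have a unique $p$th quantile $m$, with $G\{m\}=0$, and let $\nu$ be as in Theorem 3. Then the posterior and its mean are almost surely consistent for $m$. If $G'(m)=f>0$, the total variation distance from the posterior to $N(\hat m,\,p(1-p)/(f^2n))$ tends to 0 in probability, where $\hat m$ is a sample $p$th quantile.*

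**PROOF.** Lemma 1 holds with $2^{-n}$ replaced by $p^k(1-p)^{n-k}$, each observation using the functions $w_r$ of its own side. The new factor is continuous in $x$ unless $\theta$ is a coordinate of $x$. In (3.4) the first line now refers to $F_2$ and the second to $F_1$. The proof of Theorem 1 then gives (i).

For (ii), put $N=c/\alpha_0'(0)$. The posterior is proportional to $M_p(k)\,e^{-R(\theta)}\nu(d\theta)$, where

$$M_p(k)=\frac{p^k(1-p)^{n-k}}{\Gamma(pN+k)\,\Gamma((1-p)N+n-k)}$$

is the factor in Theorem 3 of Doss (1985a). Let $J_n(k)=\log M_p(k)-\log M_p(np)$ for real $k\in[0,n]$, and let $\Psi$ be the digamma function. Then $J_n'(np)=O(1/n)$, and

$$-J_n''(k)=\Psi'(pN+k)+\Psi'\bigl((1-p)N+n-k\bigr).$$

Put $v=(k-np)^2/n$. Since $1/y\le\Psi'(y)\le1/y+1/y^2$, for large $n$ we have

- $J_n(k)\le C-v$ for all $k$;
- $J_n(k)\ge-C(1+v)$ for $k/n$ in a neighborhood of $p$;
- $J_n(k)=-v/(2p(1-p))+o(1)$ uniformly for bounded $v$.

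These replace Lemma 2(a)–(c), and (4.4) holds with $np$ in place of $n/2$. The proof of Lemma 3 then goes through with different constants. Conditions (C1) and (C2) are verified exactly as in case (a) of Theorem 3. □
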